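# Well-posedness without compactness for systems of generalized mixed quasivariational inclusion problems of convex type

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finite-dimensional systems of generalized mixed quasivariational inclusion problems, under continuity and boundedness assumptions, well-posedness is known to be equivalent to unique solvability, and well-posedness in the generalized sense to solvability. We determine the complete linear metric spaces in which these equivalences hold for all systems of convex type, a class that includes lower semicontinuous convex minimization on bounded closed convex sets. The second holds exactly when bounded closed convex sets are compact. The same is true of the first if the dual separates points, but we show that it is not true in general. For every $q\ge1$ we construct a separable quasi-Banach space in which every solvable system of convex type with solution sets of dimension less than $q$ is well-posed in the generalized sense, while one with a compact $q$-dimensional solution set is not.

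*Keywords:* Well-posedness, system of generalized mixed quasivariational inclusion problems, linear metric space, quasi-Banach space, twisted sum.

*2020 MSC:* 49K40, 49J40, 46A16, 46A55.

## 1. Introduction

Following Tykhonov [14], a minimization problem is called well-posed when it has exactly one solution and all minimizing sequences converge to it. It is well-posed in the generalized sense when it is solvable and every minimizing sequence clusters at a solution. For a lower semicontinuous convex function on $\mathbf R^n$, uniqueness of the minimizer already gives well-posedness. The function $\sum x_n^2/n$ on the unit ball of $\ell_2$ shows that this fails in Hilbert space. See [4] for background.

Both notions were carried over to equilibrium problems by Fang et al. [5], to variational inclusions by Lin and Chuang [10], and to quasivariational inclusions by Wang et al. [15]. In 2017, Ceng et al. [3] treated parametric systems of generalized mixed quasivariational inclusion problems. They posed these in linear metric spaces, which need not be locally convex. For finite-dimensional spaces, and under hypotheses (H1)–(H3) recalled below, they proved two equivalences [3, Theorems 3.10 and 3.11]:

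- (E1) the system is well-posed if and only if it is uniquely solvable for every parameter;
- (E2) the system is well-posed in the generalized sense if and only if it is solvable for every parameter.

Both proofs extract a convergent subsequence from a bounded sequence. In this paper we ask how far the assumption on the dimension can be relaxed, and whether compactness is needed at all. We work with systems of convex type (Definition 3.2), since without convexity both equivalences fail in every infinite-dimensional quasi-Banach space.

Section 3 is elementary. It shows that (E2) holds for this class exactly when bounded closed convex sets are compact, as they are in $\ell_r$ for $0<r<1$. If the dual separates points, the same condition is necessary and sufficient for (E1).

The main result is in Section 4. For each $q\ge1$ we construct a quasi-Banach space $X_q$ that contains a noncompact bounded closed convex set. Nevertheless, a solvable system of convex type in $X_q$ can fail to be well-posed in the generalized sense only if one of its solution sets has dimension at least $q$. This lower bound is attained. In particular, (E1) holds for all systems of convex type in $X_q$, and (E2) does not.

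The closest earlier example known to us is Kalton's space [7], in which all closed infinite-dimensional subspaces contain one fixed line. It does not separate (E1) from (E2); see Remark 4.8. Our construction uses the twisted sums of Kalton [6] and Ribe [13], the coding device of Maurey and Rosenthal [11], and convex means of the kind introduced by Pták [12] and Argyros et al. [1]. Limits of convex combinations in spaces that are not locally convex have also been studied by Žitković [16] and Kardaras and Žitković [9].

## 2. Preliminaries

All spaces are real. An *F-space* is a complete linear metric space. Its topology is given by a complete F-norm $\nu$, which is subadditive and satisfies $\nu(\lambda x)\le\nu(x)$ for $|\lambda|\le1$. A set is *bounded* if every neighborhood of $0$ absorbs it. The *dimension* of a set is that of its affine hull.

A *quasi-norm* satisfies the axioms of a norm, with the triangle inequality weakened by a constant factor. By the Aoki–Rolewicz theorem, some power of it is equivalent to an F-norm, and the completion is a quasi-Banach space. These facts can be found in [8].

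**Definition 2.1.** A sequence $(x_n)$ in an F-space is *convexly bounded* if its convex hull is bounded. Its *core*, in the sense of Knopp, is
$$\operatorname{core}(x_n)=\bigcap_{n}\overline{\operatorname{co}}\{x_k:k\ge n\}.$$

The core is closed and convex. It contains every cluster point of the sequence and the core of every subsequence.

**Definition 2.2.** An F-space has

- *property (K)* if each of its bounded closed convex subsets is compact;
- *property (U)* if every convexly bounded sequence whose core has at most one point converges.

Clearly (K) implies (U). Under (U), every convexly bounded sequence has a nonempty core.

**Lemma 2.3.** *Let $X$ and $Y$ be F-spaces.*

*(i) If $\sum\nu(x_n-x_n')<\infty$, then $(x_n)$ and $(x_n')$ have the same core, and if one is convexly bounded, so is the other.*

*(ii) If $Y$ has (U) and $((x_n,y_n))$ is convexly bounded in $X\times Y$, then $\operatorname{core}(x_n)$ is contained in the projection of $\operatorname{core}((x_n,y_n))$ to $X$.*

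*Proof.* (i) Every convex combination of the vectors $x_k-x_k'$, $k\ge n$, has F-norm at most $\sum_{k\ge n}\nu(x_k-x_k')$. Hence the cores agree, and $\operatorname{co}\{x_n-x_n'\}$ is totally bounded.

(ii) Given $x\in\operatorname{core}(x_n)$, choose $(\bar x_j,\bar y_j)\in\operatorname{co}\{(x_n,y_n):n\ge j\}$ with $\nu(\bar x_j-x)\le2^{-j}$. By (i), the core of this new sequence is the nonempty set $\{x\}\times\operatorname{core}(\bar y_j)$. It lies in $\operatorname{core}((x_n,y_n))$. □

The next lemma is a standard gliding hump fact about $\ell_r$-sums (cf. [8]).

**Lemma 2.4.** *Let $0<r<1$, let $(N_d)$ be seminorms on a vector space, and let $B$ be a convex set on which $\sum_dN_d^r\le M<\infty$. Then $\sup_{x\in B}\sum_{d>s}N_d(x)^r\to0$ as $s\to\infty$.*

*Proof.* Otherwise there are $\eta>0$, points $x_k\in B$ and disjoint sets $I_k$ with $\sum_{d\in I_k}N_d(x_k)^r\ge\eta$. Let $x=\frac1n\sum_{k\le n}\pm x_k$ with independent fair signs. For each $d$ and $k\le n$, we have $N_d(x)\ge N_d(x_k)/n$ with probability at least $1/2$. So the mean of $\sum_dN_d(x)^r$ is at least $\eta n^{1-r}/2$. But $x=\lambda b-(1-\lambda)b'$ with $b,b'\in B$ and $\lambda\in[0,1]$, so this sum is at most $2M$. This is impossible for large $n$. □

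**Definition 2.5.** A nonempty family $\mathcal F$ of finite subsets of $\mathbf N=\{1,2,\dots\}$ is a *compact family* if it is closed under taking subsets and no infinite set has all its finite subsets in $\mathcal F$. For a real sequence $y$, put
$$N_{\mathcal F}(y)=\sup_{E\in\mathcal F}\sum_{i\in E}|y(i)|.$$

Such a family is a compact subset of $\{0,1\}^{\mathbf N}$. The union of two compact families is compact. So is the family of all unions of $m$ members of a compact family, being a continuous image of its $m$th power. The *diagonal union* of compact families $\mathcal F_n$ is
$$\{\emptyset\}\cup\{E\ne\emptyset: E\in\mathcal F_n\text{ for some }n\le\min E\}.$$
It is compact because the initial segments of an infinite set involve only finitely many $n$.

We write $c_{00}$ for the finitely supported sequences. A sequence $(z_k)$ in $c_{00}$ is a *block sequence* if $\operatorname{supp}z_k$ lies to the left of $\operatorname{supp}z_l$ whenever $k<l$. It is *normalized* if $\|z_k\|_1=1$ for all $k$. The following is a version of the averaging results in [1, 12]. We include a proof.

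**Lemma 2.6.** *Let $\mathcal H$ and $\mathcal F$ be compact families and $\eta>0$. There is a compact family $\mathcal F'$ such that every normalized block sequence with supports in $\mathcal H$ has a convex combination $u$ with $\operatorname{supp}u\in\mathcal F'$ and $N_{\mathcal F}(u)\le\eta$.*

*Proof.* Ordered by end extension, $\mathcal F$ is a well-founded tree. We use induction on its ordinal rank, for all $\eta$ at once. If $\mathcal F=\{\emptyset\}$, take $\mathcal F'=\mathcal H$. Otherwise put
$$\mathcal F^{(n)}=\{\emptyset\}\cup\{E\subset(n,\infty):\{i\}\cup E\in\mathcal F\text{ for some }i\le n\}.$$
This compact family lies in a finite union of trees of smaller rank, so it has smaller rank. Let $\mathcal F_n'$ be the family obtained for $\mathcal F^{(n)}$ and $\eta/2$, and let $\mathcal D$ be the diagonal union of the $\mathcal F_n'$. Fix an integer $m\ge2/\eta$, and let $\mathcal F'$ consist of all unions of $m$ members of $\mathcal H\cup\mathcal D$.

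Let $u_1$ be the first term of the block sequence. Given $u_l$, put $n=\max\operatorname{supp}u_l$. Choose a convex combination $u_{l+1}$ of terms supported beyond $n$, with support in $\mathcal F_n'$ and $N_{\mathcal F^{(n)}}(u_{l+1})\le\eta/2$. Then $u=\frac1m\sum_{l\le m}u_l$ has support in $\mathcal F'$. A set $E\in\mathcal F$ carries mass at most $1$ of the first $u_l$ that it meets, and at most $\eta/2$ of each later one. Hence $N_{\mathcal F}(u)\le1/m+\eta/2\le\eta$. □

## 3. Well-posedness for systems of convex type

We use the setting of [3]. Let $P$ be a nonempty closed subset of a metric space, $(X,\hat d)$ and $(Y,\bar d)$ be F-spaces, and $Z$ be a Hausdorff topological vector space. Let $C\subseteq X$ and $D\subseteq Y$ be nonempty and closed. The data are

- multivalued mappings $S:C\times D\to2^C$ and $T:C\times D\to2^D$;
- multivalued mappings $G:P\times X\times Y\times X\to2^Z$ and $F:P\times Y\times X\times Y\to2^Z$;
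- mappings $f,g:P\times C\times D\to Z$, and continuous mappings $\hat e:C\to Z$ and $\bar e:D\to Z$.

Put
$$\tilde G(p,x,y,u)=G(p,x,y,u)+f(p,x,y)-f(p,u,y),$$
$$\tilde F(p,y,x,v)=F(p,y,x,v)+g(p,x,y)-g(p,x,v).$$
For $p\in P$, the problem is to find $z=(x,y)\in S(z)\times T(z)$ such that
$$0\in\tilde G(p,x,y,u)\quad\forall u\in S(z),\qquad 0\in\tilde F(p,y,x,v)\quad\forall v\in T(z).$$
Its solution set is $S_p$, and the whole family is denoted by (SGMQVIP). We call it *(uniquely) solvable* if it is so for every $p$.

For $\delta,\varepsilon>0$, the set $\Omega_p(\delta,\varepsilon)$ consists of those $z^*=(x^*,y^*)\in S(z^*)\times T(z^*)$ for which some $p'\in P$ within distance $\delta$ of $p$ and some $z=(x,y)\in S(z^*)\times T(z^*)$ satisfy
$$\hat d(x,x^*)\le\hat d(x,S(z)),\qquad\bar d(y,y^*)\le\bar d(y,T(z)),\tag{3.1}$$
$$\begin{cases}0\in\tilde G(p',x^*,y,u)+[0,\varepsilon]\hat e(x^*),&\forall u\in S(z^*),\\0\in\tilde F(p',y^*,x,v)+[0,\varepsilon]\bar e(y^*),&\forall v\in T(z^*).\end{cases}\tag{3.2}$$
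These sets contain $S_p$ and increase with $\delta$ and $\varepsilon$.

**Definition 3.1** ([3])**.** An *approximating sequence* at $p$ is a sequence $z_n^*\in\Omega_p(\delta_n,\varepsilon_n)$ with $\delta_n,\varepsilon_n\to0$. (SGMQVIP) is *well-posed* if it is uniquely solvable and, for every $p$, each approximating sequence converges to the solution. It is *well-posed in the generalized sense* if it is solvable and, for every $p$, each approximating sequence has a cluster point in $S_p$.

Besides finite dimension, the hypotheses of [3, Theorems 3.10 and 3.11] are the following.

- (H1) $S$ and $T$ are continuous with compact values.
- (H2) $f,g$ are continuous, and $G,F$ have closed graphs.
- (H3) For every $p$, some $\Omega_p(\varepsilon,\varepsilon)$ is nonempty and bounded and has this property: if $(z_n^*)$ is a convergent sequence in it and $z_n=(x_n,y_n)\in S(z_n^*)\times T(z_n^*)$ converges, then $\hat d(x_n,S(z_n))\to0$ and $\bar d(y_n,T(z_n))\to0$.

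**Definition 3.2.** (SGMQVIP) is *of convex type* if, for every $p\in P$, some $\Omega_p(\delta,\varepsilon)$ has a bounded convex hull, and
$$\bigcap_{\delta,\varepsilon>0}\overline{\operatorname{co}}\,\Omega_p(\delta,\varepsilon)=S_p.\tag{3.3}$$

For such a system, every approximating sequence at $p$ is convexly bounded and has its core in $S_p$. We give two sufficient conditions.

**Proposition 3.3.** *If (H1)–(H3) hold and all the sets $\Omega_p(\delta,\varepsilon)$ are convex, then (SGMQVIP) is of convex type.*

*Proof.* We repeat the limit argument of [3]. A point $z^*$ of the intersection in (3.3) is a limit of points $z_n^*\in\Omega_p(1/n,1/n)$. By (H1), $z^*\in S(z^*)\times T(z^*)$, and the associated points $z_n$ converge along a subsequence. By (H3) and (3.1), their limit is $z^*$. Each $(u,v)\in S(z^*)\times T(z^*)$ is a limit of points of $S(z_n^*)\times T(z_n^*)$. Passing to the limit in (3.2) by (H2) gives $z^*\in S_p$. □

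**Proposition 3.4.** *Let $C,D$ be bounded and convex, $S\equiv C$, $T\equiv D$, $Z=\mathbf R$ and $\hat e=\bar e=-1$. For $z=(x,y)$ and $w=(u,v)$ in $C\times D$, suppose that*
$$\tilde G(p,x,y,u)=[-\psi_1(p,z,u),\infty),\qquad\tilde F(p,y,x,v)=[-\psi_2(p,z,v),\infty),$$
*where $\psi_1(p,z,x)=\psi_2(p,z,y)=0$. Put $\psi_p(z,w)=\psi_1(p,z,u)+\psi_2(p,z,v)$, and assume that for all $p,z,w$:*

*(i) $\psi_p(z,w)+\psi_p(w,z)\le0$;*

*(ii) $\psi_p(w,\cdot)$ is convex and lower semicontinuous, and $\psi_p(\cdot,w)$ is upper semicontinuous on segments;*

*(iii) $\psi_{p'}(w,\cdot)\to\psi_p(w,\cdot)$ uniformly as $p'\to p$.*

*Then (SGMQVIP) is of convex type.*

*Proof.* This is Minty's argument (cf. [2]). Here (3.1) forces $z=z^*$. By (i) and (iii), for fixed $w$ we have $\psi_p(w,\cdot)\le2\varepsilon+o(1)$ on $\Omega_p(\delta,\varepsilon)$ as $\delta\to0$. By (ii), the bound extends to the closed convex hull. So a point $z$ of the intersection in (3.3) satisfies $\psi_p(w,z)\le0$ for all $w$.

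With $w_t=z+t(w-z)$, convexity gives $0=\psi_p(w_t,w_t)\le t\psi_p(w_t,w)$. Letting $t\downarrow0$ yields $\psi_p(z,w)\ge0$. The choices $w=(u,y)$ and $w=(x,v)$ show that $z\in S_p$. □

**Example 3.5.** Let $C$ be bounded and $\varphi:C\to\mathbf R$ be lower semicontinuous with minimum value $0$. Let $P$ be a singleton and
$$D=\{0\},\quad S(x,y)=\{x\},\quad T\equiv\{0\},\quad Z=\mathbf R,\quad f=g=0,\quad\hat e=\bar e=-1,\quad F\equiv\{0\}.$$
Put $G(p,x,y,u)=[\varphi(x),\infty)$ for $x\in C$, and $G(p,x,y,u)=[1/\hat d(x,C),\infty)$ otherwise. Then (H1)–(H3) hold, and
$$S_p=\{\varphi=0\}\times\{0\},\qquad\Omega_p(\delta,\varepsilon)=\{\varphi\le\varepsilon\}\times\{0\}.$$
If $C$ and $\varphi$ are convex, this system is of convex type.

**Theorem 3.6.** *The following are equivalent.*

*(a) $X$ and $Y$ have (U).*

*(b) Every uniquely solvable (SGMQVIP) of convex type in $X\times Y$ is well-posed.*

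*(c) Every lower semicontinuous convex real function on a bounded closed convex subset of $X$ or of $Y$ that has exactly one minimizer is Tykhonov well-posed.*

*Proof.* Assume (a), and let $((x_n,y_n))$ be an approximating sequence at $p$. Its core lies in the singleton $S_p$. By Lemma 2.3 (ii), the cores of $(x_n)$ and $(y_n)$ have at most one point. So both sequences converge, and the limit lies in $S_p$. This gives (b). Example 3.5 shows that (b) implies (c).

Suppose that (a) fails, say in $X$. Take a divergent convexly bounded sequence $(x_n)$ and a point $x_0$ with $\operatorname{core}(x_n)\subseteq\{x_0\}$. Let $E\subset X\times[0,1]$ be the closed convex hull of $(x_0,0)$ and the points $(x_n,1/n)$. Its projection $C$ to $X$ is bounded, closed and convex. The function $\varphi(x)=\min\{t:(x,t)\in E\}$ is convex and lower semicontinuous on $C$, and $(x_n)$ is a minimizing sequence.

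If $\varphi(x)=0$, then $x=\lim_j((1-\lambda_j)x_0+\lambda_jy_j)$, where $\lambda_j\in[0,1]$ and $y_j=\sum_n\theta_{jn}x_n$ are convex combinations with $\lambda_j\sum_n\theta_{jn}/n\to0$. We may assume that $\lambda_j\to\lambda$. If $\lambda=0$, then $x=x_0$ by boundedness. If $\lambda>0$, then $(y_j)$ converges and $\theta_{jn}\to0$ for each $n$. Its limit therefore lies in the core, and again $x=x_0$. So the minimizer is unique, and (c) fails. □

**Theorem 3.7.** *Every solvable (SGMQVIP) of convex type in $X\times Y$ is well-posed in the generalized sense if and only if $X$ and $Y$ have (K).*

*Proof.* Under (K), an approximating sequence has a cluster point, which lies in its core and hence in $S_p$. Conversely, use Example 3.5 with $\varphi=0$ on a noncompact bounded closed convex set. □

**Theorem 3.8.** *If the continuous linear functionals separate the points of an F-space $X$, then $X$ has (U) if and only if it has (K).*

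*Proof.* Suppose that (K) fails. By completeness, there is a convexly bounded sequence with $\inf_{n\ne k}\nu(x_n-x_k)>0$. Its closed linear span is separable, so countably many functionals separate the points of that span. Pass to a subsequence on which all of them converge. Then $(x_{2n+1}-x_{2n})$ is convexly bounded, has its core in $\{0\}$, and stays away from $0$. So (U) fails. □

**Remark 3.9.**

(a) A Banach space has (U) or (K) only if it is finite-dimensional. By Lemma 2.4, the spaces $\ell_r$, $0<r<1$, have (K). Thus [3, Theorems 3.10 and 3.11] extend to them for systems of convex type.

(b) Convexity cannot be dropped in any infinite-dimensional quasi-Banach space. Take a bounded separated set $C=\{x_0,x_1,\dots\}$ in Example 3.5, with $\varphi(x_0)=0$ and $\varphi(x_n)=1/n$.

## 4. Well-posedness in spaces with noncompact bounded convex sets

We now construct spaces that have (U) but not (K). The plan is to average a block sequence in two ways. Both averages become small in a weak quasi-norm, but a nearly additive mapping $\Phi$ takes different values on them. In the twisted sum defined by $\Phi$, they converge to different points of the core.

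Define integers by
$$m_0=1,\qquad n_d=2^dm_{d-1},\qquad m_d=2\cdot4^{n_d}\qquad(d\ge1).$$
Let $\mathcal F_1$ consist of the sets with at most one element. Given the compact family $\mathcal F_d$, put $\mathcal F_{d,0}=\mathcal F_d$. For $j\ge1$, choose a compact family $\mathcal F_{d,j}$ that contains

- all unions of two members of $\mathcal F_{d,j-1}$;
- the family given by Lemma 2.6 for $\mathcal H=\mathcal F_d$, $\mathcal F=\mathcal F_{d,j-1}$ and $\eta=m_d^{-2}$.

Let $\mathcal G_d$ be the diagonal union of the $\mathcal F_{d,j}$, $j\ge0$. Let $\mathcal F_{d+1}$ consist of all unions of $m_d^2$ members of $\mathcal G_d$. Then $\mathcal F_d\subseteq\mathcal G_d\subseteq\mathcal F_{d+1}$. Write $N_d=N_{\mathcal F_d}$.

A *$d$-head* of $z\in c_{00}$ is a restriction $z'$ of $z$ to a member of $\mathcal F_d$ such that $\|z'\|_1=N_d(z)$. Since $\mathcal F_{l+1}$ contains the union of any two members of $\mathcal F_l$,
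$$N_l(z-z')\le N_{l+1}(z)-N_d(z)\qquad(l\ge d).\tag{4.1}$$

Fix an injection $\sigma$ into $\mathbf N$ from the countable set of all finite lists, including the empty list, of finitely supported sequences with values in $\{-1,0,1\}$. Signs, absolute values, the parts $y^\pm$ and minima $\wedge$ are taken coordinatewise.

**Definition 4.1.** Let $d,j\ge1$. A vector $u\in c_{00}$ has *type $(d,j)$* if
$$\|u\|_1=1,\qquad\operatorname{supp}u\in\mathcal F_{d,j},\qquad\min\operatorname{supp}u\ge j,\qquad N_{\mathcal F_{d,j-1}}(u)\le m_d^{-2}.$$
A vector $v=\frac1{m_d}\sum_{i=1}^{m_d}u_i$ is *$d$-special* if the $u_i$ have successive supports and $u_i$ has type $(d,j_i)$, where
$$j_i=\sigma(\operatorname{sgn}u_1,\dots,\operatorname{sgn}u_{i-1}).$$

A vector of type $(d,j)$ has its support in $\mathcal G_d$. If $y$ has type $(d,j)$ or is $d$-special, then
$$\|y\|_1=1,\qquad N_d(y)\le m_d^{-2},\qquad\operatorname{supp}y\in\mathcal F_{d+1}.\tag{4.2}$$

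**Proposition 4.2.**

*(i) For every normalized block sequence with supports in $\mathcal F_d$, there is a $d$-special vector whose constituents $u_i$ are convex combinations of that sequence.*

*(ii) If $v,\tilde v$ are $d$-special and $u$ has type $(d,j)$, then*
$$\|v^+\wedge|u|\|_1\le4^{-n_d},\qquad\|v^+\wedge\tilde v^-\|_1\le4^{-n_d}.$$

*Proof.* (i) Once $u_1,\dots,u_{i-1}$ are chosen, $j_i$ is determined. Apply the defining property of $\mathcal F_{d,j_i}$ to a tail of the sequence supported beyond $j_i$ and beyond the vectors already chosen.

(ii) Write $m=m_d$, so that $2/m=4^{-n_d}$. If $u',u''$ have types $(d,j')$ and $(d,j'')$ with $j'<j''$, then $\operatorname{supp}u'\in\mathcal F_{d,j''-1}$. Hence
$$\||u'|\wedge|u''|\|_1\le m^{-2}.\tag{4.3}$$
The indices $j_1,\dots,j_m$ of $v$ are distinct, so at most one equals $j$. Thus $\|v^+\wedge|u|\|_1\le1/m+m\cdot m^{-2}=2/m$.

Let $\tilde u_l$ and $\tilde j_l$ belong to $\tilde v$. If $j_i=\tilde j_l$, then $i=l$ and $\operatorname{sgn}u_k=\operatorname{sgn}\tilde u_k$ for all $k<i$. Consequently $u_i^+\wedge\tilde u_l^-=0$ for all but at most one of the pairs with $j_i=\tilde j_l$. Using (4.3) for the remaining pairs, we get
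$$\|v^+\wedge\tilde v^-\|_1=\frac1m\sum_{i,l}\|u_i^+\wedge\tilde u_l^-\|_1\le\frac{1+m^2\cdot m^{-2}}m=\frac2m.\qquad\square$$

For $a\in c_{00}$ with $a\ge0$, and integers $0\le t\le n_d$, define
$$\rho_{d,t}(a)=\sup\Big\{\Big\|a\wedge\sum_{l=1}^{2^t}c_lv_l^+\Big\|_1-2^{-t}\sum_{l=1}^{2^t}c_l:\ c_l\ge0,\ v_l\text{ is }d\text{-special}\Big\}.$$
For $y\in c_{00}$, put
$$\Phi_d(y)=\rho_d(y^+)-\rho_d(y^-),\qquad\text{where }\rho_d=\frac1{n_d}\sum_{t=0}^{n_d-1}\rho_{d,t}.$$

**Proposition 4.3.** *For $y,y'\in c_{00}$ and $\lambda\in\mathbf R$:*

*(i) $\Phi_d(\lambda y)=\lambda\Phi_d(y)$ and $|\Phi_d(y)-\Phi_d(y')|\le2N_{d+1}(y-y')$;*

*(ii) $\sum_{l<d}|\Phi_l(y)|\le\min\{2N_d(y),\|y\|_1\}$, and $\Phi_d(y)=0$ if $\operatorname{supp}y\in\mathcal F_d$;*

*(iii) $|\Phi_d(y+y')-\Phi_d(y)-\Phi_d(y')|\le\frac8{n_d}(N_{d+1}(y)+N_{d+1}(y'))$;*

*(iv) $|\Phi_d(u)|\le1/n_d$ if $u$ has type $(d,j)$, and $|\Phi_d(v)-\|v^+\|_1|\le3/n_d$ if $v$ is $d$-special.*

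*Proof.* Let $w=\sum c_lv_l^+$ be as in the definition of $\rho_{d,t}$. Its support $H$ is a union of at most $m_d2^{n_d}<m_d^2$ members of $\mathcal G_d$. So $H\cup E\in\mathcal F_{d+1}$ for every $E\in\mathcal F_d$.

(i) The function $\rho_{d,t}$ is positively homogeneous. It is $1$-Lipschitz for $N_{d+1}$ because $H\in\mathcal F_{d+1}$.

(ii) Choose $E\in\mathcal F_d$ on which $a$ has mass $N_d(a)$. By (4.2), the mass of $w$ on $E$ is at most $m_d^{-2}\sum c_l\le2^{-t}\sum c_l$. The mass of $a$ on $H\setminus E$ is at most $N_{d+1}(a)-N_d(a)$. Therefore
$$0\le\rho_{d,t}(a)\le N_{d+1}(a)-N_d(a).\tag{4.4}$$
Telescoping gives $\sum_{l<d}|\Phi_l(y)|\le N_d(y^+)+N_d(y^-)$, which proves the first claim. The right side of (4.4) vanishes if $\operatorname{supp}a\in\mathcal F_d$, which proves the second.

(iii) For nonnegative vectors,
$$(a+a')\wedge w\le a\wedge w+a'\wedge w,\qquad a\wedge w+a'\wedge w'\le(a+a')\wedge(w+w').$$
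Passing from $t$ to $t+1$ halves the penalty and doubles the number of terms. Hence
$$\rho_{d,t}(a+a')\le\rho_{d,t+1}(a)+\rho_{d,t+1}(a'),\qquad\rho_{d,t}(a)+\rho_{d,t}(a')\le\rho_{d,t+1}(a+a').$$
Averaging over $t$ and using (4.4), we obtain
$$|\rho_d(a+a')-\rho_d(a)-\rho_d(a')|\le\frac{N_{d+1}(a)+N_{d+1}(a')}{n_d}.$$
Apply this twice to each side of the identity $(y+y')^++y^-+y'^-=(y+y')^-+y^++y'^+$. Each side contributes an error of at most $4(N_{d+1}(y)+N_{d+1}(y'))/n_d$.

(iv) Let $a$ be one of $u^+,u^-,v^-$. Since $a\wedge cv_l^+\le(1+c)(a\wedge v_l^+)$, Proposition 4.2 gives $\|a\wedge w\|_1\le4^{-n_d}(2^t+\sum c_l)$. Thus $0\le\rho_d(a)\le2^{-n_d}\le1/n_d$. The choice $w=v^+$ gives $\rho_{d,t}(v^+)\ge\|v^+\|_1-2^{-t}$, and so $\|v^+\|_1-2/n_d\le\rho_d(v^+)\le\|v^+\|_1$. □

For a real sequence $y$, put
$$\|y\|_*=\Big(\sum_{d\ge1}d^{-2}N_d(y)^{1/2}\Big)^2.$$
Then $\|y+y'\|_*\le2(\|y\|_*+\|y'\|_*)$, $N_d(y)\le d^4\|y\|_*$ and $\|y\|_\infty\le\|y\|_*\le3\|y\|_1$.

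Fix $q\ge1$. Let $b_1,b_2,\dots$ run periodically through the standard basis of Euclidean $\mathbf R^q$, and define
$$\Phi(y)=\sum_{d\ge1}\Phi_d(y)\,b_d\qquad(y\in c_{00}).$$
By Proposition 4.3, $\Phi$ is homogeneous, $|\Phi(y)|\le\|y\|_1$, and
$$|\Phi(y+y')-\Phi(y)-\Phi(y')|\le\kappa(\|y\|_*+\|y'\|_*),\qquad\kappa=8\sum_{d\ge1}(d+1)^42^{-d}.$$
It follows that
$$\|(\tau,y)\|=|\tau-\Phi(y)|+\|y\|_*$$
is a quasi-norm on $\mathbf R^q\times c_{00}$. Let $X_q$ be the completion, a separable quasi-Banach space. Note that $\|(\tau,0)\|=|\tau|$ and
$$\|y\|_\infty\le\|(0,y)\|\le4\|y\|_1.\tag{4.5}$$

**Proposition 4.4.** *Every convexly bounded sequence in $X_q$ has a subsequence of the form $a+(\tau_k,z_k)+o(1)$, where $a\in X_q$, $(z_k)$ is a block sequence, and $((\tau_k,z_k))$ is convexly bounded.*

*Proof.* By density and Lemma 2.3 (i), we may assume that the terms are $x_k=(\xi_k,y_k)\in\mathbf R^q\times c_{00}$. Along a subsequence, $y_k\to y$ coordinatewise, and $\|y\|_*<\infty$ by Fatou's lemma.

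Let $\Pi_s$ denote restriction to the first $s$ coordinates. For each $d$, we have $N_d(y-\Pi_sy)\to0$. Otherwise $|y|$ has mass at least some $\eta>0$ on infinitely many disjoint members of $\mathcal F_d$. The union of $2^j$ of them lying beyond $j$ belongs to $\mathcal G_d$, so $N_{d+1}(y)=\infty$, a contradiction. Dominated convergence now gives $\|y-\Pi_sy\|_*\to0$.

Choose $s_1<s_2<\cdots$ so that $w_i=\Pi_{s_{i+1}}y-\Pi_{s_i}y$ satisfies $\|w_i\|_*\le2^{-i}$. The points
$$a_k=(0,\Pi_{s_1}y)+\sum_{i<k}(\Phi(w_i),w_i)$$
have second component $\Pi_{s_k}y$ and converge to some $a\in X_q$.

Passing to a subsequence of $(x_k)$, assume that $\|\Pi_{s_k}(y_k-y)\|_1\to0$. Put $z_k=y_k-\Pi_{s_k}y_k$, and let $\tau_k$ be the first component of $x_k-a_k$. By (4.5), $x_k=a+(\tau_k,z_k)+o(1)$. Along a further subsequence, $(z_k)$ is a block sequence and the errors have summable F-norms. Lemma 2.3 (i) completes the proof. □

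**Proposition 4.5.** *Let $(z_k)$ be a block sequence such that $((\tau_k,z_k))$ is convexly bounded and all the limits $\alpha_d=\lim_kN_d(z_k)$ exist. Then $\sup_d\alpha_d<\infty$.*

*Proof.* Let $R$ bound the quasi-norm on the convex hull. The sequence $(\alpha_d)$ is nondecreasing, and $\alpha_d\le Rd^4$. Suppose that $\alpha_d\to\infty$, and put $\theta=1/32$. Since the growth is at most polynomial, there are arbitrarily large $d$ with $\alpha_{d+2}<(1+\theta)\alpha_d$. Fix such a $d$, and write $m=m_d$.

For large $k$, let $h_k$ be a $d$-head of $z_k$ divided by its $\ell_1$-norm. By (4.1), after discarding finitely many terms,
$$N_{d+1}(z_k-\alpha_dh_k)\le\theta\alpha_d.$$
Passing to a subsequence, and changing the sign of the whole sequence if necessary, assume that $\|h_k^+\|_1\ge1/2$.

Let $v=\frac1m\sum u_i$ be a $d$-special vector formed from $(h_k)$ by Proposition 4.2. Then $\|v^+\|_1\ge1/2$. Let $w_i$ be the convex combination of the $z_k$ with the same coefficients as $u_i$, and put $w=\frac1m\sum w_i$. Then
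$$N_{d+1}(w_i-\alpha_du_i)\le\theta\alpha_d,\qquad N_{d+1}(w-\alpha_dv)\le\theta\alpha_d.\tag{4.6}$$

Set $\Delta_l=\Phi_l(w)-\frac1m\sum_i\Phi_l(w_i)$. Each of $\Phi(w)$ and $\Phi(w_i)$ is within $R$ of the corresponding convex combination of the $\tau_k$. Hence
$$\Big|\sum_l\Delta_lb_l\Big|\le2R.\tag{4.7}$$

We estimate the terms in three ranges. By (4.2), (4.6) and Proposition 4.3 (ii),
$$\sum_{l<d}|\Delta_l|\le4(m^{-2}+\theta)\alpha_d.$$
By (4.6) and Proposition 4.3 (i), (iv),
$$\Delta_d\ge\Big(\frac12-\frac4{n_d}-4\theta\Big)\alpha_d.$$
For $l>d$ we have $n_l\ge2^lm$. Applying Proposition 4.3 (iii) $m-1$ times gives
$$|\Delta_l|\le\frac{8m}{n_l}\max_iN_{l+1}(w_i)\le8(l+1)^42^{-l}R,$$
so $\sum_{l>d}|\Delta_l|\le\kappa R$. Combining these estimates with (4.7), we find
$$\Big(\frac14-\frac4{n_d}-\frac4{m_d^2}\Big)\alpha_d\le(2+\kappa)R.$$
This is false for large $d$. □

**Theorem 4.6.** *If a convexly bounded sequence in $X_q$ has no convergent subsequence, then its core contains a $q$-dimensional simplex. In particular, $X_q$ has (U).*

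*Proof.* Passing to a subsequence can only shrink the core. So we may assume that the sequence is $x_k=a+(\tau_k,z_k)+o(1)$ as in Proposition 4.4, that the limits $\alpha_d=\lim_kN_d(z_k)$ exist, and that $|N_d(z_k)-\alpha_d|\le1/k$ for $d\le k+1$. By Proposition 4.5, $\alpha_d\uparrow\alpha<\infty$.

Let $z_k'$ be a $k$-head of $z_k$. Then $\|z_k'\|_1\to\alpha$, and $N_k(z_k-z_k')\to0$ by (4.1). In particular, $N_d(z_k')\to\alpha_d$ for each $d$. By Lemma 2.4, the series $\sum_dd^{-2}N_d(z_k)^{1/2}$ converge uniformly in $k$. Since $N_d(z_k-z_k')\le N_d(z_k)$, it follows that $\|z_k-z_k'\|_*\to0$.

Put $\tau_k'=\tau_k-\Phi(z_k-z_k')$. Then $(\tau_k,z_k)-(\tau_k',z_k')\to0$, and $(\tau_k')$ is bounded by (4.5). Along a subsequence we therefore have
$$x_k=a'+(0,z_k')+o(1),$$
where $a'\in X_q$ and the errors have summable F-norms. Since no subsequence converges, $\alpha>0$. After a further extraction and, if necessary, a change of sign, $\|(z_k')^+\|_1\to\beta>0$. By Lemma 2.3 (i), it suffices to show that
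$$0,\ (-\beta b_1,0),\ \dots,\ (-\beta b_q,0)\in\operatorname{core}((0,z_k')).\tag{4.8}$$

Take $d$ with $\alpha_d>0$, and let $h_k$ be a $d$-head of $z_k'$ divided by its $\ell_1$-norm. For all sufficiently large $k\ge d$,
$$\|z_k'-\alpha h_k\|_1\le\eta_d:=2(\alpha-\alpha_d)+1/d.$$
Form a $d$-special vector $v^d$ from these $h_k$, and let $u^d$ be its first constituent. By (4.5), both $(0,\alpha u^d)$ and $(0,\alpha v^d)$ are within $4\eta_d$ of $\operatorname{co}\{(0,z_k'):k\ge d\}$. Also $\eta_d\to0$ and $\alpha\|(v^d)^+\|_1\to\beta$.

If $y$ is $u^d$ or $v^d$, then (4.2) and Proposition 4.3 (ii) give
$$\|y\|_*^{1/2}\le\frac2{m_d}+\frac1d,\qquad|\Phi(y)-\Phi_d(y)b_d|\le\frac2{m_d^2}.$$
By Proposition 4.3 (iv), $\Phi(\alpha u^d)\to0$ and $\Phi(\alpha v^d)-\beta b_d\to0$. Consequently
$$\|(0,\alpha u^d)\|\to0,\qquad\|(0,\alpha v^d)-(-\beta b_d,0)\|\to0.$$
Letting $d\to\infty$ in each residue class modulo $q$ proves (4.8).

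Finally, suppose that a convexly bounded sequence has at most one point in its core. By what was just proved, each subsequence has a convergent subsequence, whose limit lies in the core. So the sequence converges. □

**Theorem 4.7.** *Let $q\ge1$ and $X=Y=X_q$.*

*(i) A system (SGMQVIP) of convex type is well-posed if and only if it is uniquely solvable.*

*(ii) A solvable system (SGMQVIP) of convex type with $\dim S_p<q$ for every $p$ is well-posed in the generalized sense.*

*(iii) There is a system (SGMQVIP) of convex type that satisfies (H1)–(H3), has a compact convex solution set of dimension $q$, and is not well-posed in the generalized sense. In particular, $X_q$ does not have (K).*

*Proof.* Part (i) follows from Theorems 3.6 and 4.6.

(ii) Let $((x_n,y_n))$ be an approximating sequence at $p$. Its core lies in $S_p$. By Lemma 2.3 (ii), the cores of $(x_n)$ and $(y_n)$ have dimension less than $q$. By Theorem 4.6, every subsequence of either sequence has a convergent subsequence. So $((x_n,y_n))$ has a cluster point, which lies in $S_p$.

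(iii) Let $C$ be the closure of $\{(0,y):y\in c_{00},\ \|y\|_1\le1\}$, and let $e_n$ be the unit vectors of $c_{00}$. By (4.5), the convex set $C$ is bounded, and $((0,e_n))$ has no convergent subsequence. The formula
$$\varphi(\tau,y)=\sum_i2^{-i}|y(i)|$$
extends to a continuous seminorm on $X_q$.

Its kernel is $L=\mathbf R^q\times\{0\}$. Indeed, let $(\tau_k,y_k)\to x$ with $\varphi(x)=0$. Then $(y_k)$ is Cauchy for $\|\cdot\|_*$ and tends to $0$ coordinatewise. Fatou's lemma gives $\|y_k\|_*\to0$, and so $x=\lim(\tau_k-\Phi(y_k),0)\in L$.

The minimizers of $\varphi$ on $C$ thus form the compact convex set $C\cap L$. The sequence $((0,e_n))$ is minimizing, so $C\cap L$ contains its core. By Theorem 4.6, $C\cap L$ has dimension $q$. Example 3.5 gives the required system. □

**Remark 4.8.**

(a) For systems of convex type, the equivalence in [3, Theorem 3.10] holds in a strictly larger class of complete linear metric spaces than the one in [3, Theorem 3.11]. The conclusion is not tied to inclusion problems. By Theorem 3.6, every lower semicontinuous convex real function with a unique minimizer on the noncompact set $C$ above is Tykhonov well-posed.

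(b) The coordinate functionals separate the points of $X_1$ modulo the line $L$. So the hypothesis of Theorem 3.8 cannot be weakened even by one dimension.

(c) Kalton's space [7] has a line that lies in all its closed infinite-dimensional subspaces, and the quotient by this line is $\ell_1$. That space has (K). Otherwise, there would be an operator from $\ell_1$ into it whose composition with the quotient map is noncompact, and hence is an isomorphism on some closed infinite-dimensional subspace. The image of this subspace would be closed and would not contain the line. Thus (E1) and (E2) both hold for systems of convex type in Kalton's space, in contrast to $X_q$.
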